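# Dimension Reduction for Discriminant Analysis: The Optimal Trade-off Between Features and Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how well two Gaussian classes with unknown means and covariances can be separated using $k$ learned linear features. No sparse or spiked structure is imposed, and neither the training algorithm nor the function of the features is restricted. We assume that the class training size $n$ exceeds a constant multiple of the dimension $p$, that the two covariances are within a constant factor of each other, and that the squared Mahalanobis distance is at most $p$. For every $k$, we find the exponent of the minimax error, up to constant factors in the exponent and in $n$. One polynomial-time classifier attains it for all such pairs of classes. When the classes differ only along directions too weak to be estimated individually, and not in overall scale, the exponent is of order $kns^2/p^3$, where $s$ is the squared Frobenius norm of the whitened covariance difference. Consequently, fitting the correct low-rank model can require polynomially more samples than a full-rank classifier. For traceless differences whose eigenvalues are negligible against $\sqrt{p/n}$, and for $n/p\to\infty$, we also obtain the exact limit of the minimax error.**

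## I. Introduction

Quadratic discriminant analysis (QDA) is optimal for Gaussian classes with known statistics, but it is very noisy when these are estimated in high dimension. There are two classical remedies. Regularized discriminant analysis (RDA) [1] keeps every direction of the estimated covariance difference and shrinks them all. Dimension reduction keeps a few linear features and discards the rest. The second remedy yields smaller classifiers, and it looks especially natural when the covariances differ by a matrix of low rank.

Yang, Elkhalil, Kammoun, Al-Naffouri and Alouini [2] studied RDA in such a situation. Their training size is proportional to the dimension $p$, and their covariance difference has $\mathcal O(\sqrt p)$ significant eigenvalues. RDA nevertheless uses a quadratic form of full rank. This raises the question of whether the additional directions are needed and, more generally, of how small the error can be with a given number of features.

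For known statistics, linear feature extraction was studied in [3]–[5]. For estimated statistics, particular low-rank versions of QDA were analyzed in [6], [7], with spikes above the phase transition of [8]. Weaker spikes are known to remain informative for testing [9]. Lower bounds for classifiers with no constraint on the features appear in [10]–[12], and lower bounds on the information a learner must retain appear in [13], [14] for cluster models. To our knowledge, the best error attainable with $k$ learned features has not been determined for classes with unequal covariances.

Our contributions are the following.

- For comparable covariances, squared Mahalanobis distance at most $p$, and $n\ge Cp$, we find the optimal error exponent for every $k$ and every spectrum of the covariance difference, up to constant factors in the exponent and in $n$.
- We deduce that learning can require far more features than the Bayes classifier uses. In one example, $p\log p$ samples suffice at full rank, while every fit of the correct low-rank model is at chance level with $o(p^{5/4})$ samples.
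- For diffuse traceless differences and $n/p\to\infty$, we compute the limiting minimax error and show that the features of Fukunaga and Koontz [4] attain it.

Section II formulates the problem and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. Problem Statement

### A. Notations

Vectors and matrices are in boldface. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $W_2$ for the quadratic Wasserstein distance, and apply them to random vectors through their laws. The standard normal distribution function is $\Phi$, and $SO(q)$ is the rotation group.

### B. Classifiers with $k$ Features

The classes $\mathcal C_0,\mathcal C_1$ are equally likely, and $\mathcal C_i$ has law $\mathcal N(\boldsymbol\mu_i,\mathbf\Sigma_i)$ on $\mathbb R^p$, with $\mathbf\Sigma_i$ positive definite. We observe $n$ independent training samples from each class.

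Let $1\le k\le p$. A *$k$-feature classifier* uses the training data, and possibly independent randomness, to choose a matrix $\mathbf V\in\mathbb R^{p\times k}$ and a measurable map $\varphi:\mathbb R^k\to\{0,1\}$. It assigns a new observation $\mathbf x$ to class $\varphi(\mathbf V^T\mathbf x)$. Linear discriminant analysis has $k=1$ and RDA has $k=p$. A feedforward network with $k$ units in its first layer is a $k$-feature classifier, whatever its depth or training method.

Put $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_0$, $\mathbf\Sigma=(\mathbf\Sigma_0+\mathbf\Sigma_1)/2$, and

$$m^2=\tfrac12\boldsymbol\mu^T(\mathbf\Sigma_0^{-1}+\mathbf\Sigma_1^{-1})\boldsymbol\mu,\qquad \mathbf D=\tfrac12\mathbf\Sigma^{-1/2}(\mathbf\Sigma_1-\mathbf\Sigma_0)\mathbf\Sigma^{-1/2}.$$

Let $\mathbf d=(d_1,\dots,d_p)$ list the eigenvalues of $\mathbf D$ with $|d_1|\ge\dots\ge|d_p|$, and set

$$s=\|\mathbf D\|_F^2,\qquad t=\operatorname{tr}\mathbf D .$$

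Let $\mathcal G(m,\mathbf d)$ be the set of all pairs of classes with given $m$ and $\mathbf d$. Within this set, the average covariance $\mathbf\Sigma$ is arbitrary. We study

$$\epsilon^*(n,k)=\inf_{k\text{-feature classifiers}}\ \sup_{\mathcal G(m,\mathbf d)}\ \mathbb P[\text{misclassification}],$$

where the probability is over both the training data and the new observation.

## III. Main Results

### A. Technical Assumptions

Fix $\tau<1$. The constant $C$ below depends only on $\tau$.

**Assumption 1** *(Data scaling):* $p\ge C$ and $n\ge Cp$.

**Assumption 2** *(Mean scaling):* $m^2\le p$.

**Assumption 3** *(Comparable covariances):* $|d_1|\le\tau$.

Assumption 3 bounds the eigenvalues of $\mathbf\Sigma_0^{-1}\mathbf\Sigma_1$ above and below. It does not restrict the condition number of either covariance.

### B. Optimal Error Exponent

Define

$$\mathcal E(n,k)=m^2+\sum_{a\le k}d_a^2\,\mathbb 1\Big\{d_a^2\ge\frac pn\Big\}+\frac kp\cdot\frac{s^2}{s+p^2/n}+\frac{kt^2}{p^2}. \tag{1}$$

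**Theorem 1:** There is $C=C(\tau)$ such that, under Assumptions 1–3 and for every $1\le k\le p$,

$$\frac1C\exp\big(-C\,\mathcal E(Cn,k)\big)\ \le\ \epsilon^*(n,k)\ \le\ C\exp\Big(-\frac1C\,\mathcal E(n/C,k)\Big), \tag{2}$$

and

$$\epsilon^*(n,k)\ \ge\ \frac12-C\sqrt{\mathcal E(Cn,k)+1/p}. \tag{3}$$

The upper bound is attained by a randomized polynomial-time classifier that does not know $m$ or $\mathbf d$.

The four terms of (1) come from the means, the eigenvectors strong enough to be estimated, the collective effect of all directions, and the difference in overall scale. The lower bounds show that no training method can draw on anything else.

### C. Deterministic Equivalent

The constants can be identified when the covariance difference is diffuse.

**Assumption 4** *(Diffuse separation):* As $p\to\infty$, we have $n/p\to\infty$, $t=0$, $nd_1^2/p\to0$, and

$$k/p\to\alpha\in[0,1],\qquad m\to\bar m<\infty,\qquad kns^2/p^3\to\beta\in(0,\infty).$$

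Let $\omega(\alpha)$ be the mean of $y^2$ over the fraction $\alpha$ of the semicircle law on $[-2,2]$ where $|y|$ is largest. Thus $\omega(0)=4$, $\omega(1)=1$, and

$$\alpha=\frac{2\phi-\sin2\phi}{\pi},\qquad \omega(\alpha)=\frac{4\phi-\sin4\phi}{2(2\phi-\sin2\phi)},\qquad 0<\phi\le\frac\pi2 .$$

Consider the following classifier. Hold out $\lceil\sqrt n\rceil$ samples per class. From the rest, compute the sample means $\bar{\mathbf x}_i$, the sample covariances $\mathbf S_i$, and their averages $\bar{\mathbf x}$ and $\mathbf S$. Solve

$$\tfrac12(\mathbf S_1-\mathbf S_0)\mathbf v_j=\xi_j\mathbf S\mathbf v_j,\qquad \mathbf v_j^T\mathbf S\mathbf v_j=1,\qquad|\xi_1|\ge|\xi_2|\ge\cdots.$$

Choose $\mathcal C_1$ when the score

$$(\bar{\mathbf x}_1-\bar{\mathbf x}_0)^T\mathbf S^{-1}(\mathbf x-\bar{\mathbf x})+\rho\sum_{j<k}\xi_j\big(\mathbf v_j^T(\mathbf x-\bar{\mathbf x})\big)^2,\qquad\rho=\frac{2ns}{p^2}, \tag{4}$$

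exceeds its average over the held-out samples. This classifier uses the value of $s$, but only in the weight $\rho$.

**Theorem 2:** Under Assumption 4,

$$\epsilon^*(n,k)\to\Phi\Big(-\sqrt{\bar m^2/4+\beta\,\omega(\alpha)}\Big).$$

The worst-case error of classifier (4) over $\mathcal G(m,\mathbf d)$ has the same limit.

The $\mathbf v_j$ are the features of [4]. Before truncation, the quadratic part of (4) is the first-order expansion of that of RDA, with no ridge and with the pooling parameter $\lambda$ of [2] given by $(1-\lambda)/(1+\lambda)=\rho$.

**Special cases:**

1) *Unlimited data.* The last two terms of (1) are at most $ks/p\le\sum_{a\le k}d_a^2$. As $n\to\infty$, the exponent therefore has order $m^2+\sum_{a\le k}d_a^2$, as for known statistics.

2) *Features against samples.* Suppose that $m=\mathcal O(1)$, $|t|=\mathcal O(s)$ and $d_1^2<p/(Cn)$. Then $s\le p^2/n$, and Theorem 1 gives
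$$\epsilon^*(n,k)\to0\quad\Longleftrightarrow\quad kns^2/p^3\to\infty .$$
Under Assumption 4, Theorem 2 gives the exact rate of exchange. For instance, $\phi=\pi/4$ shows that keeping about $18\%$ of the features costs as much as discarding half of the data.

3) *The regime of* [2]. Take the covariance assumptions of [2], with the eigenvalues of $\mathbf\Sigma_i$ also bounded away from zero. Then $s$ and $|t|$ are $\mathcal O(\sqrt p)$. Let $Cp\le n=\mathcal O(p)$, $m\to0$ and $d_1^2<p/(Cn)$. By (3), every classifier with $o(p)$ features has worst-case error at least $1/2-o(1)$. By (2), the error with $k=p$ is as small as desired once $s/\sqrt p$ is a large constant. A number of features proportional to $p$, as in RDA, is thus necessary here.

4) *Fitting the correct model.* Let $m=0$, and let $\mathbf D$ have $r\sim p^{3/4}$ nonzero eigenvalues, half equal to $p^{-1/8}$ and half to $-p^{-1/8}$. With $k=p$, the error vanishes for $n=\lceil p\log p\rceil$. Any plug-in QDA whose fitted covariances differ by a matrix of rank at most $r$ uses at most $r+1$ features. By (3), its worst-case error is at least $1/2-o(1)$ whenever $n=o(p^{5/4})$.

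## IV. Proofs

From now on, $c$ and $C$ are positive constants that depend only on $\tau$ and may change from line to line.

### A. Standard Tools

For a nonzero symmetric matrix $\mathbf B$, put

$$G_{\mathbf B}(u)=\min\{u^2/\|\mathbf B\|_F^2,\ |u|/\|\mathbf B\|\}.$$

**(F1)** [15] Let $\mathbf y$ be centered Gaussian in dimension at most $p$, with covariance $\mathbf C$ and $\|\mathbf C\|\le4$. Let $\widehat{\mathbf C}$ average $N$ independent copies of $\mathbf y\mathbf y^T$. The Hanson–Wright inequality gives
$$\mathbb P\big[|\operatorname{tr}\mathbf B(\widehat{\mathbf C}-\mathbf C)|\ge|u|\big]\le2e^{-cNG_{\mathbf B}(u)}.$$
If $N\ge p$, then $\|\widehat{\mathbf C}-\mathbf C\|\le C\sqrt{p/N}$ except with probability $2e^{-p}$. The sample covariance of $N+1$ Gaussian observations has the law of $\widehat{\mathbf C}$.

**(F2)** [16] If $\mathbf z$ has a smooth positive density $h$ and $\mathbf g$ is standard Gaussian, the Talagrand and logarithmic Sobolev inequalities give
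$$W_2^2(\mathbf z,\mathbf g)\le2\,\mathrm{KL}(\mathbf z\|\mathbf g)\le\mathbb E\|\nabla\log h(\mathbf z)+\mathbf z\|^2 .$$

**(F3)** [16], [17] With the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$. Let $q\ge8$. By the Bakry–Émery criterion, a density proportional to $e^H$ with $\operatorname{Hess}H\le q/16$ satisfies $\operatorname{Var}F\le(8/q)\,\mathbb E\|\nabla F\|^2$. Under Haar measure, an $L$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-cqu^2/L^2}$.

**(F4)** [18] The Bayes error between two equally likely laws with divergence $\mathrm{KL}$ is at least $\frac14e^{-\mathrm{KL}}$, and at least $\frac12-\sqrt{\mathrm{KL}/8}$.

### B. Two Lemmas

The first lemma shows that *every* $k$-dimensional projection of a sign-symmetric Gaussian mixture is close to Gaussian. The off-diagonal entries of the precision matrix enter only at fourth order. Sign symmetry was used to control the Fisher information of projections in [19].

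**Lemma 1:** Let $\mathbf K$ be a random symmetric $q\times q$ matrix with spectrum in $[1/4,4]$, whose law is invariant under conjugation by diagonal sign matrices. Given $\mathbf K$, let $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf K^{-1})$. Let $\bar{\mathbf y}\sim\mathcal N(\mathbf 0,\bar{\mathbf K}^{-1})$, where $\bar{\mathbf K}$ is deterministic and diagonal with entries in $[1/4,4]$. For every $\mathbf V\in\mathbb R^{q\times k}$,

$$\mathrm{KL}(\mathbf V^T\mathbf y\,\|\,\mathbf V^T\bar{\mathbf y})\le Ck\max_i\mathbb E\Big[(K_{ii}-\bar K_{ii})^2+\Big(\sum_{l\ne i}K_{il}^2\Big)^2\Big].$$

*Proof:* After rescaling the coordinates, we may take $\bar{\mathbf K}=\mathbf I$, with the spectrum of $\mathbf K$ in $[1/16,16]$. We may then replace $\mathbf V$ by an orthonormal basis of its range. Let $g$ be the density of $\mathbf y$, and put

$$\mathbf u(\mathbf y)=\nabla\log g(\mathbf y)+\mathbf y=\mathbb E[(\mathbf I-\mathbf K)\mathbf y\mid\mathbf y].$$

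The density $g$ is even in each coordinate. Hence $u_i$ is odd in $y_i$ and even in the other coordinates, and $\mathbb Eu_iu_l=0$ for $i\ne l$. If $h$ is the density of $\mathbf z=\mathbf V^T\mathbf y$, then $\nabla\log h(\mathbf z)+\mathbf z=\mathbb E[\mathbf V^T\mathbf u\mid\mathbf z]$. By (F2) and Jensen's inequality,

$$2\,\mathrm{KL}(\mathbf V^T\mathbf y\|\mathbf V^T\bar{\mathbf y})\le\sum_i(\mathbf V\mathbf V^T)_{ii}\,\mathbb Eu_i^2\le k\max_i\mathbb Eu_i^2 .$$

Put $\eta=\sum_{l\ne i}K_{il}y_l$, so that $u_i=\mathbb E[(1-K_{ii})y_i-\eta\mid\mathbf y]$. The density of $\mathbf y$ given $\mathbf K$ has the form $we^{-y_i\eta}$. Conjugating $\mathbf K$ by the sign change of coordinate $i$ preserves $w$ and reverses $\eta$. Averaging over this change gives

$$\mathbb E[\eta\mid\mathbf y]=-\mathbb E[\eta\tanh(y_i\eta)\mid\mathbf y].$$

Therefore $\mathbb Eu_i^2\le2\,\mathbb E[(1-K_{ii})^2y_i^2]+2\,\mathbb E[y_i^2\eta^4]$. Given $\mathbf K$, the variables $y_i$ and $\eta$ are centered Gaussian, with variances at most $16$ and $16\sum_{l\ne i}K_{il}^2$. Hölder's inequality completes the proof. ∎

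The second lemma controls the posterior of an unknown rotation. It uses Schwinger–Dyson identities, in the spirit of [20].

**Lemma 2:** Let $q\ge8$, let $\mathbf T$ be a symmetric $q\times q$ matrix, and put $s_0=\operatorname{tr}\mathbf T^2$. Let $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ have mean diagonal entry $\bar\lambda$, and suppose that
$$\delta:=\|\mathbf\Lambda\|\|\mathbf T\|/q\le1/64.$$
Let $\mathbf Q=\mathbf O\mathbf T\mathbf O^T$, where $\mathbf O$ has density proportional to $\exp(\operatorname{tr}\mathbf\Lambda\mathbf Q)$ on $SO(q)$. Then the law of $\mathbf Q$ is invariant under conjugation by diagonal sign matrices, and the following hold for every $i$.

(a) $\mathbb E(\mathbf Q^2)_{ii}=(1+\mathcal O(\delta))s_0/q$ and $\mathbb E[(\mathbf Q^2)_{ii}^2]\le Cs_0^2/q^2$.

(b) If $\mathbf B=f(\mathbf Q)$ with $|f(x)|\le|x|$ on the spectrum of $\mathbf T$, then
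$$\mathbb E\Big(B_{ii}-\frac{\operatorname{tr}\mathbf B}{q}\Big)^2\le C\Big(\frac{\|\mathbf\Lambda\|^2s_0^2}{q^4}+\frac{s_0}{q^2}\Big).$$

(c) For fixed symmetric $\mathbf A$, $\operatorname{Var}(\operatorname{tr}\mathbf A\mathbf Q)\le C\|\mathbf A\|_F^2\|\mathbf T\|^2/q$.

(d) If $\operatorname{tr}\mathbf T=0$, then
$$\mathbb E\Big(Q_{ii}-\frac{2s_0(\lambda_i-\bar\lambda)}{q^2}\Big)^2\le C\Big(\Big(\delta+\frac1q\Big)^2\frac{\|\mathbf\Lambda\|^2s_0^2}{q^4}+\frac{s_0}{q^2}\Big).$$

*Proof:* The matrix $\mathbf T$ commutes with a reflection, so the Haar law of $\mathbf Q$ is invariant under all orthogonal conjugations. Sign changes also preserve $\operatorname{tr}\mathbf\Lambda\mathbf Q$. This proves the symmetry.

*Variances.* Along a skew-symmetric direction $\mathbf J$, the second derivative of $\operatorname{tr}\mathbf\Lambda\mathbf Q$ is $-\operatorname{tr}([\mathbf J,\mathbf\Lambda][\mathbf J,\mathbf Q])$. Its modulus is at most $4\delta q\|\mathbf J\|_F^2$, so (F3) applies. For any function $\mathbf B$ of the form $f(\mathbf Q)$ and fixed symmetric $\mathbf A$, the gradient of $\operatorname{tr}\mathbf A\mathbf B$ has norm at most $2\|\mathbf B\mathbf A\|_F$. Thus

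$$\operatorname{Var}(\operatorname{tr}\mathbf A\mathbf B)\le\frac{32}{q}\,\mathbb E\|\mathbf B\mathbf A\|_F^2, \tag{5}$$

which proves (c).

*Means.* Let $\partial_{ij}$ denote differentiation along $\mathbf J=\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T$. Invariance of Haar measure gives

$$\mathbb E\,\partial_{ij}F=-2(\lambda_i-\lambda_j)\,\mathbb E[FQ_{ij}]. \tag{6}$$

Take $F=B_{ij}$, for which $\partial_{ij}F=B_{jj}-B_{ii}$, and sum over $j\neq i$:

$$q\,\mathbb EB_{ii}-\operatorname{tr}\mathbf B=2\sum_{j\ne i}(\lambda_i-\lambda_j)\,\mathbb E[B_{ij}Q_{ij}]. \tag{7}$$

The right side has modulus at most $4\|\mathbf\Lambda\|\,\mathbb E[\|\mathbf B\mathbf e_i\|\|\mathbf Q\mathbf e_i\|]$.

For $\mathbf B=\mathbf Q^2$, this is at most $4\delta q\,\mathbb E(\mathbf Q^2)_{ii}$, which gives the first part of (a). Equation (5) with $\mathbf A=\mathbf e_i\mathbf e_i^T$, together with $\|\mathbf T\|^2\le s_0$, gives the second.

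In (b) we have $\|\mathbf B\mathbf e_i\|\le\|\mathbf Q\mathbf e_i\|$. Hence (7) bounds the bias by $C\|\mathbf\Lambda\|s_0/q^2$, and (5) bounds the variance by $Cs_0/q^2$.

For (d), let $\mathbf w$ be $\mathbf Q\mathbf e_i$ with its $i$th entry set to zero. Apply (6) in the plane $(j,l)$, with $j,l\ne i$, to $F=Q_{ij}Q_{il}$:

$$\mathbb E[w_j^2-w_l^2]=2(\lambda_j-\lambda_l)\,\mathbb E[w_jQ_{jl}w_l].$$

Summing over $l\ne i$ gives $(q-1)\mathbb Ew_j^2-\mathbb E\|\mathbf w\|^2=2\,\mathbb E[w_j([\mathbf\Lambda,\mathbf Q]\mathbf w)_j]$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ne i}\Big|\mathbb Ew_j^2-\frac{\mathbb E\|\mathbf w\|^2}{q-1}\Big|\le\frac{C\delta s_0}q .$$

Since $s_0\le q\|\mathbf T\|^2$, part (b) gives $\mathbb EQ_{ii}^2\le C(\delta^2+1/q)s_0/q$. By (a), $\mathbb E\|\mathbf w\|^2=(1+\mathcal O(\delta+1/q))s_0/q$. Substituting in (7) with $\mathbf B=\mathbf Q$ yields

$$\mathbb EQ_{ii}=\frac{2s_0(\lambda_i-\bar\lambda)}{q^2}+\mathcal O\Big(\Big(\delta+\frac1q\Big)\frac{\|\mathbf\Lambda\|s_0}{q^2}\Big).$$

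The variance was bounded in the proof of (b). ∎

### C. Lower Bounds in Theorem 1

If $\mathbf R$ is symmetric with eigenvalues $\mathbf d$ and $\|\boldsymbol\mu\|=m$, the pair

$$\boldsymbol\mu_1=-\boldsymbol\mu_0=\boldsymbol\mu/2,\qquad\mathbf\Sigma_1=(\mathbf I-\mathbf R)^{-1},\qquad\mathbf\Sigma_0=(\mathbf I+\mathbf R)^{-1} \tag{8}$$

belongs to $\mathcal G(m,\mathbf d)$. Fix $\boldsymbol\mu$, and let $\kappa\le1/4$ be a small constant. We construct a prior on $\mathbf R$ with the following property. Except on a set of training data of probability $4e^{-p}$, the two class laws of $\mathbf V^T\mathbf x$, conditional on the data, satisfy

$$\mathrm{KL}\le C\big(\mathcal E(n/\kappa,k)+1/p\big)\qquad\text{for every }\mathbf V\in\mathbb R^{p\times k}. \tag{9}$$

The worst-case error dominates the error averaged over the prior. Hence (9) and (F4) give both lower bounds.

Let $j=\#\{a:d_a^2\ge\kappa p/n\}$ and $L=\sum_{a\le\min(j,k)}d_a^2$.

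*Case 1: $j\ge\min(k,p/2)$.* Take $\mathbf R$ deterministic and $\mathbf V$ orthonormal. The projected laws are Gaussian, with covariances bounded above and below. By singular value interlacing,

$$\mathrm{KL}\le C\big(m^2+\|\mathbf V^T(\mathbf\Sigma_1-\mathbf\Sigma_0)\mathbf V\|_F^2\big)\le C\Big(m^2+\sum_{a\le k}d_a^2\Big)\le C(m^2+2L).$$

*Case 2: $j<\min(k,p/2)$.* Put $q=p-j$, $\mathbf T=\operatorname{diag}(d_{j+1},\dots,d_p)$ and $s_0=\operatorname{tr}\mathbf T^2$. Take

$$\mathbf R=\operatorname{diag}(d_1,\dots,d_j)\oplus\mathbf Q,\qquad\mathbf Q=\mathbf O\mathbf T\mathbf O^T,$$

with $\mathbf O$ Haar on $SO(q)$. Give the classifier the first $j$ coordinates of $\mathbf x$ for free. Within each class they are independent of the other coordinates, and they contribute at most $C(m^2+L)$ to the divergence. It remains to treat at most $k$ orthonormal features of the last $q$ coordinates, whose matrix we again call $\mathbf V$.

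Let $\mathbf y^{(i)}_l$ be the last $q$ coordinates of the training samples of class $i$, centered at their true mean. The posterior of $\mathbf O$ has density proportional to $\exp(\operatorname{tr}\mathbf M\mathbf Q)$, where

$$\mathbf M=\frac12\sum_{l}\big(\mathbf y_l^{(1)}\mathbf y_l^{(1)T}-\mathbf y_l^{(0)}\mathbf y_l^{(0)T}\big). \tag{10}$$

We have $\|\mathbf T\|\le\sqrt{\kappa p/n}\le1/2$. By (F1), $\|\mathbf M\|\le C_0\sqrt{np}$ except with probability $4e^{-p}$, where $C_0$ is absolute. Choose $\kappa$ so that $2C_0\sqrt\kappa\le1/64$. On this event, Lemma 2 applies to the posterior in an eigenbasis of $\mathbf M$.

Let $\psi(x)=\big((1-x)^{-1}-\frac14\big)^{-1}$. It is smooth on $[-1/2,1/2]$, with values in $[1/4,4]$. In the last $q$ coordinates, a centered test point can be written as $\mathbf z_\pm+\mathbf g/2$, with the sign $+$ for class 1. Here $\mathbf g$ is an independent standard Gaussian vector and, given $\mathbf Q$,

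$$\mathbf z_\pm\sim\mathcal N\big(\mathbf 0,\psi(\pm\mathbf Q)^{-1}\big).$$

Put

$$b_\pm=\frac1q\operatorname{tr}\psi(\pm\mathbf T)=\psi(0)\pm\psi'(0)\frac{\operatorname{tr}\mathbf T}{q}+\mathcal O\Big(\frac{s_0}q\Big).$$

Apply Lemma 1 with $\mathbf K=\psi(\pm\mathbf Q)$ and $\bar{\mathbf K}=b_\pm\mathbf I$. Since $|\psi(x)-\psi(0)|\le C|x|$, we have $\sum_{l\ne i}K_{il}^2\le C(\mathbf Q^2)_{ii}$. Parts (a) and (b) of Lemma 2, followed by (F2), give

$$W_2^2\big(\mathbf V^T\mathbf z_\pm,\ \mathcal N(\mathbf 0,b_\pm^{-1}\mathbf I)\big)\le Ck\Big(\frac{ns_0^2}{p^3}+\frac{s_0}{p^2}+\frac{s_0^2}{p^2}\Big)\le C\Big(\frac{kns_0^2}{p^3}+\frac1p\Big).$$

The last step uses $s_0\le1+s_0^2$ and $k\le p\le n$. The squared Wasserstein distance between the two isotropic laws is at most $Ck(b_+-b_-)^2$.

Joint convexity of the divergence, applied to an optimal coupling, gives $\mathrm{KL}(\mathbf a+\mathbf g/2\,\|\,\mathbf a'+\mathbf g/2)\le2W_2^2(\mathbf a,\mathbf a')$ for any $\mathbf a,\mathbf a'$ independent of $\mathbf g$. Restore the means and use the triangle inequality for $W_2$. The divergence contributed by the last $q$ coordinates is then at most

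$$C\Big(m^2+\frac{kns_0^2}{p^3}+\frac{k(\operatorname{tr}\mathbf T)^2}{p^2}+\frac1p\Big).$$

Since $s_0\le\min(s,p^2/n)$, we have $ns_0^2/p^2\le2s^2/(s+p^2/n)$. Also $(\operatorname{tr}\mathbf T)^2\le2t^2+2jL$. This proves (9). ∎

### D. Upper Bound in Theorem 1

*The classifier.* Reserve one reference point per class, and split the remaining samples of each class into three blocks of size $\lfloor(n-1)/3\rfloor$.

1) Pair the first-block samples across the two classes. Their sums, divided by $\sqrt2$, have covariance $\mathbf\Sigma$. Let $\mathbf S$ be the sample covariance of these normalized sums, and let $\bar{\mathbf x}$ be the mean of all first-block samples. Transform every other point by $\mathbf x\mapsto\mathbf S^{-1/2}(\mathbf x-\bar{\mathbf x})$.

2) From the second block, compute the difference $\mathbf w$ of the sample means and the half-difference $\widehat{\mathbf\Delta}$ of the sample covariances. Draw independent uniformly random orthogonal projections $\mathbf\Pi$ and $\mathbf\Pi'$ of ranks $k$ and $\lfloor k/2\rfloor$. The *candidates* are the nonzero matrices among $\mathbf\Pi$, $\mathbf\Pi'\widehat{\mathbf\Delta}+\widehat{\mathbf\Delta}\mathbf\Pi'$, and the best rank-$j$ approximations of $\widehat{\mathbf\Delta}$ for $j\le k$. All have rank at most $k$.

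3) Compute the half-difference $\widehat{\mathbf\Delta}'$ from the third block. Let $\widehat{\mathbf B}$ be the candidate maximizing $G_{\mathbf B}(\operatorname{tr}\mathbf B\widehat{\mathbf\Delta}')$, and let $\widehat G$ be the maximum.

4) Use the score $\mathbf x^T\widehat{\mathbf B}\mathbf x$ if $\widehat G\ge C_2\|\mathbf w\|^2$, where $C_2$ is a large constant. Otherwise use $\mathbf w^T\mathbf x$. Assign $\mathbf x$ to the class whose reference point has the nearer score.

*A good event.* Given the first block, the transformed classes are $\mathcal N(\mathbf b_i,\mathbf C_i)$. With $\mathbf A=\mathbf S^{-1/2}\mathbf\Sigma^{1/2}$,

$$\mathbf\Delta:=(\mathbf C_1-\mathbf C_0)/2=\mathbf A\mathbf D\mathbf A^T.$$

Write $\mathbf E=\widehat{\mathbf\Delta}-\mathbf\Delta$. By (F1), Gaussian norm concentration and Assumption 1, the following hold except with probability $Ce^{-p}$:

- the spectrum of $\mathbf A^T\mathbf A$ lies in $[1/2,2]$;
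- $\|\mathbf b_0+\mathbf b_1\|\le1$ and $\|\mathbf w-(\mathbf b_1-\mathbf b_0)\|\le1$;
- $\|\mathbf E\|\le C_1\sqrt{p/n}\le1$;
- $G_{\mathbf B}(\operatorname{tr}\mathbf B(\widehat{\mathbf\Delta}'-\mathbf\Delta))\le1$ for every candidate.

On this event, the spectra of the $\mathbf C_i$ lie in $[(1-\tau)/2,4]$, and the $a$th singular value of $\mathbf\Delta$ lies in $[|d_a|/2,2|d_a|]$. Moreover, $\|\mathbf b_i\|\le Cm+1$, and $1+\|\mathbf w\|^2$ is comparable to $1+m^2$.

Let $G^*$ be the maximum of $G_{\mathbf B}(\operatorname{tr}\mathbf B\mathbf\Delta)$ over the candidates. We have $G_{\mathbf B}(u+v)\le4\max\{G_{\mathbf B}(u),G_{\mathbf B}(v)\}$. Hence $1+G^*$, $1+\widehat G$ and $1+G_{\widehat{\mathbf B}}(\operatorname{tr}\widehat{\mathbf B}\mathbf\Delta)$ are comparable.

*Conditional error.* Suppose that we attach a center to the score of each class. The decision is correct if the test point and both reference points have scores within a quarter of the gap from their own centers.

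For the linear score, the gap is at least $\|\mathbf w\|(\|\mathbf w\|-1)$ and the standard deviations are at most $2\|\mathbf w\|$. Its error is therefore at most $Ce^{-cm^2}$.

For the quadratic score, take the centers $\operatorname{tr}\widehat{\mathbf B}\mathbf C_i$, whose gap is $2|\operatorname{tr}\widehat{\mathbf B}\mathbf\Delta|$. With zero means, (F1) bounds each deviation probability by $Ce^{-c\widehat G}$. By the Cauchy–Schwarz inequality, shifting the mean to $\mathbf b_i$ changes a probability $\pi$ into at most $\sqrt\pi\exp(\mathbf b_i^T\mathbf C_i^{-1}\mathbf b_i/2)$. The error is therefore at most $Ce^{Cm^2-c\widehat G}$.

For $C_2$ large enough, either outcome of step 4 consequently has conditional error at most

$$C\exp\big(-c(m^2+G^*)\big). \tag{11}$$

It remains to compare $G^*$ with each of the last three terms of (1).

*Strong directions.* Let $j=\#\{a\le k:d_a^2\ge64C_1^2p/n\}$, and suppose $j\geq1$. Let $\mathbf B$ be the best rank-$j$ approximation of $\widehat{\mathbf\Delta}$. Its $a$th singular value is at least $3|d_a|/8\ge3\|\mathbf E\|$. Thus

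$$\operatorname{tr}\mathbf B\mathbf\Delta=\|\mathbf B\|_F^2-\operatorname{tr}\mathbf B\mathbf E\ge\tfrac23\|\mathbf B\|_F^2.$$

Since $\|\mathbf B\|\le3$, we get $G^*\ge c\sum_{a\le j}d_a^2$.

*Collective effect.* The third term of (1) is at most $ks/p$. Bounded terms are absorbed in the prefactor of (2), so we may assume that $ks/p$ exceeds a large constant. In particular, $k\ge2$.

Put $h=\|\mathbf\Pi'\mathbf\Delta\|_F$. Given the first block, $\mathbb Eh^2\ge ks/(12p)$, and $h$ is a 2-Lipschitz function of the rotation defining $\mathbf\Pi'$. By (F3), $h^2\ge ks/(48p)$ except with probability $2e^{-cks/p}$.

For $\mathbf B=\mathbf\Pi'\widehat{\mathbf\Delta}+\widehat{\mathbf\Delta}\mathbf\Pi'$,

$$\operatorname{tr}\mathbf B\mathbf\Delta=2h^2+\operatorname{tr}\mathbf E(\mathbf\Pi'\mathbf\Delta+\mathbf\Delta\mathbf\Pi').$$

By (F1), this is at least $h^2$ except with probability $4e^{-cnh^2}$. Also $\|\mathbf B\|\le C$ and $\|\mathbf B\|_F^2\le C(h^2+kp/n)$. Therefore

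$$G^*\ge\frac{ch^4}{h^2+kp/n}\ge c\,\frac kp\cdot\frac{s^2}{s+p^2/n},$$

outside a further event of probability $Ce^{-cks/p}$.

*Overall scale.* We have $\operatorname{tr}\mathbf\Pi\mathbf\Delta=\operatorname{tr}\mathbf Z\mathbf D$, where $\mathbf Z=\mathbf A^T\mathbf\Pi\mathbf A$. The matrix $\mathbf A^T\mathbf A$ is the inverse of a white Wishart matrix. The polar decomposition of $\mathbf A$ then shows that the law of $\mathbf Z$ is invariant under orthogonal conjugation.

On the good event, $\operatorname{tr}\mathbf Z\ge k/2$ and $\|\mathbf Z\|_F\le2\sqrt k$. Condition on any spectrum of $\mathbf Z$ with these two properties. Then $\operatorname{tr}\mathbf Z\mathbf D$ is a $4\sqrt k$-Lipschitz function of a Haar rotation, with mean $t\operatorname{tr}\mathbf Z/p$. By (F3), its modulus is at least $k|t|/(4p)$ except with probability $2e^{-ckt^2/p}$. In that case $G^*\ge kt^2/(16p^2)$.

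Use whichever of these three estimates corresponds to the largest term, and insert it in (11). The remaining failure probability $Ce^{-p}$ is absorbed because $\mathcal E\le4p$. This proves the upper bound. ∎

### E. Proof of Theorem 2

Assumption 4 gives $s\le pd_1^2=o(p^2/n)$, and hence $k\to\infty$. It also gives

$$ks^2/p^2\to0,\qquad ks/p^2\le1/p+ks^2/p^2\to0. \tag{12}$$

We use the following central limit theorem, which follows from the characteristic function. If $\mathbf g$ is standard Gaussian, $\mathbf A$ is symmetric, $\|\mathbf A\|\to0$ and $\|\mathbf b\|^2+2\|\mathbf A\|_F^2\to\sigma^2$, then

$$\mathbf b^T\mathbf g+\mathbf g^T\mathbf A\mathbf g-\operatorname{tr}\mathbf A\ \Rightarrow\ \mathcal N(0,\sigma^2). \tag{13}$$

*Step 1: the posterior.* Work in model (8). Let $\mathbf M$ be the matrix (10) on all $p$ coordinates, formed from $N=(1+o(1))n$ centered samples per class. Write the two data matrices as $\mathbf\Sigma_i^{1/2}\mathbf Z_i$, with $\mathbf Z_i$ standard Gaussian. Replacing $\mathbf\Sigma_i$ by $\mathbf I$ changes $\mathbf M$ by $\mathcal O_P(n|d_1|)=o_P(\sqrt{np})$ in spectral norm.

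The matrices $\mathbf U_\pm=(\mathbf Z_1\pm\mathbf Z_0)/\sqrt2$ are independent and standard Gaussian, and

$$\mathbf Z_1\mathbf Z_1^T-\mathbf Z_0\mathbf Z_0^T=\mathbf U_+\mathbf U_-^T+\mathbf U_-\mathbf U_+^T .$$

The $p\times p$ matrix $\mathbf G=(\mathbf U_+\mathbf U_+^T)^{-1/2}\mathbf U_+\mathbf U_-^T$ is also standard Gaussian, while $\|\mathbf U_+\mathbf U_+^T/n-\mathbf I\|\to0$ in probability. Thus, in spectral norm,

$$\mathbf M=\tfrac{\sqrt n}2(\mathbf G+\mathbf G^T)+o_P(\sqrt{np}).$$

The spectrum of $(\mathbf G+\mathbf G^T)/\sqrt{2p}$ converges to the semicircle law on $[-2,2]$, and its norm converges to 2 [17]. Put $\mathbf\Gamma=2s\mathbf M/p^2$, and let $\sigma_j(\mathbf\Gamma)$ be its singular values in decreasing order. In probability,

$$\|\mathbf\Gamma\|=\mathcal O(k^{-1/2}),\qquad\frac{\operatorname{tr}\mathbf\Gamma}p=o(k^{-1/2}),\qquad\sum_{j\le k}\sigma_j(\mathbf\Gamma)^2\to2\beta\omega(\alpha). \tag{14}$$

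Now give $\mathbf R$ Haar eigenvectors. Lemma 2 applies to its posterior, with $\delta=\|\mathbf M\||d_1|/p\to0$ in probability. Parts (a) and (d), together with (12) and (14), show that in an eigenbasis of $\mathbf M$,

$$k\max_i\mathbb E\big[(R_{ii}-\Gamma_{ii})^2+(\mathbf R^2)_{ii}^2\ \big|\ \mathbf M\big]\to0\quad\text{in probability}. \tag{15}$$

*Step 2: lower bound.* Apply Lemma 1 with $\mathbf K=\mathbf I\mp\mathbf R$ and $\bar{\mathbf K}=\mathbf I\mp\mathbf\Gamma$. By (15) and Pinsker's inequality, the conditional class laws of $\mathbf V^T\mathbf x$ are within $o_P(1)$ in total variation of

$$\mathcal N\big(\pm\mathbf V^T\boldsymbol\mu/2,\ \mathbf V^T(\mathbf I\mp\mathbf\Gamma)^{-1}\mathbf V\big),$$

uniformly over orthonormal $\mathbf V$ with at most $k$ columns. Since $\sqrt k\|\mathbf\Gamma\|^2\to0$, these covariances may be replaced by $\mathbf I\pm\mathbf V^T\mathbf\Gamma\mathbf V$.

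By (13), the log-likelihood ratio of the resulting pair is asymptotically $\mathcal N(\pm\sigma_{\mathbf V}^2/2,\sigma_{\mathbf V}^2)$, where

$$\sigma_{\mathbf V}^2=\|\mathbf V^T\boldsymbol\mu\|^2+2\|\mathbf V^T\mathbf\Gamma\mathbf V\|_F^2 .$$

This holds along any sequence of choices of $\mathbf V$, so the conditional Bayes error is $\Phi(-\sigma_{\mathbf V}/2)+o_P(1)$ uniformly. By interlacing and (14), $\sigma_{\mathbf V}^2\le\bar m^2+4\beta\omega(\alpha)+o_P(1)$. The lower bound follows.

*Step 3: upper bound.* Classifier (4) is affine invariant, and an affine map puts every pair in $\mathcal G(m,\mathbf d)$ in the form (8). It therefore suffices to treat an arbitrary sequence of pairs (8). In probability, $\|\mathbf S-\mathbf I\|\to0$ and $\|\bar{\mathbf x}_i-\boldsymbol\mu_i\|\to0$.

Let $N$ be the number of degrees of freedom of $\mathbf S_i$, and apply Step 1 to $\mathbf M=N(\mathbf S_1-\mathbf S_0)/2$. Put $\mathbf B=\rho\sum_{j<k}\xi_j\mathbf v_j\mathbf v_j^T$. Uniformly in $j$, we have $\rho|\xi_j|=(1+o_P(1))\sigma_j(\mathbf\Gamma)$. Hence, in probability,

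$$\|\mathbf B\|\to0,\qquad\|\mathbf B\|_F^2\to2\beta\omega(\alpha),\qquad\operatorname{tr}\mathbf B\mathbf\Gamma=\frac Nn\rho^2\sum_{j<k}\xi_j^2\to2\beta\omega(\alpha).$$

We claim that

$$\operatorname{tr}\mathbf B(\mathbf\Sigma_1-\mathbf\Sigma_0)\to4\beta\omega(\alpha)\quad\text{in probability}. \tag{16}$$

The law of this trace depends neither on $\boldsymbol\mu$ nor on the eigenvectors of $\mathbf R$. We may thus give $\mathbf R$ Haar eigenvectors and condition on $(\mathbf S_0,\mathbf S_1)$. The posterior is that of Step 1.

By sign symmetry, the posterior means of $\mathbf R$ and $\mathbf R^2$ are diagonal in the eigenbasis of $\mathbf M$. The nuclear norm of $\mathbf B$ is $\mathcal O_P(\sqrt k)$. By (15), $\operatorname{tr}\mathbf B\mathbf R$ therefore has posterior mean $\operatorname{tr}\mathbf B\mathbf\Gamma+o_P(1)$. Its posterior variance vanishes by Lemma 2(c).

Finally, $\mathbf\Sigma_1-\mathbf\Sigma_0=2\mathbf R+2\mathbf R^3(\mathbf I-\mathbf R^2)^{-1}$. For small $|d_1|$, the second term contributes at most $2\operatorname{tr}(|\mathbf B|\mathbf R^2)$ in modulus, where $|\mathbf B|=(\mathbf B^2)^{1/2}$. The posterior mean of this quantity vanishes by (15). This proves (16).

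Return to the fixed sequence of pairs, and condition on the samples used to build (4). By (13) and (16), the centered score is asymptotically normal in each class, with variance $\sigma^2=\bar m^2+4\beta\omega(\alpha)$. The two class means of the score differ by $\sigma^2+o_P(1)$. The conditional variances are bounded, so the held-out average is within $o_P(1)$ of the midpoint of these means. The error therefore tends to $\Phi(-\sigma/2)$. ∎

## V. Conclusion

Under Assumptions 1–3, the optimal error exponent with $k$ learned features is given by (1), up to constant factors in the exponent and in the training size. The number of features needed for learning can far exceed the number used by the Bayes classifier, because directions that cannot be estimated individually still contribute collectively. In the covariance regime of [2], with weak eigenvalues and negligible mean separation, no classifier with $o(p)$ features can replace a full-rank one.

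The exact limit was obtained only under Assumption 4, which requires $n/p\to\infty$. The exact constant for bounded $n/p$, and for eigenvalues of order $\sqrt{p/n}$, is not determined here.
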